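\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}

\title{Eliminating Function Values from Optimization Methods\\ with Inexact Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective-function-free (OFF) methods have been shown, one setting at a time, to match the complexity of methods that evaluate the objective. We prove general theorems behind this pattern and show where it ends.
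We consider nonconvex, convex and strongly convex functions with Lipschitz gradient, and oracles with absolute, relative or stochastic errors. Suppose that a method has a dimension-independent guarantee that survives an arbitrarily small increase of the error tolerances.
If it uses gradients and $o(n)$ exact function values in dimension $n$, then a linear OFF method, whose step sizes are all drawn before the run, meets the same guarantee in expectation. It makes the same number of oracle calls and loses no constant factor.If the given method also uses Hessians, then $o(n/\log n)$ function values can still be eliminated. Both results extend to finite sums.
Elimination can fail for guarantees that depend on a Hessian Lipschitz constant $L_h$. For Lipschitz convex functions and a single gradient evaluation, OFF methods need $\Omega(L_h^{1/2})$ Hessians to reach a fixed accuracy, whereas $\widetilde{\mathcal O}(L_h^{7/15})$ Hessians and function values suffice in every dimension.
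\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether evaluating the objective can improve the worst-case performance of methods for
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x)
\end{equation}
and for the finite-sum problem
\begin{equation}\label{eq:FS}
\min_{x\in\R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x)
\end{equation}
when derivatives are known only approximately. A method is objective-function-free (OFF) if it never evaluates $f$ or its components. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\widetilde{\mathcal O}$ hides logarithmic factors.

When derivatives are inexact, exact function values carry information that the derivative oracle lacks. They give accurate directional derivatives, reliable acceptance tests, and accurate minimization over small subspaces. Zhu~\cite{Zhu} showed that explicit step rules nevertheless give Newton-type methods their usual rates under relative, absolute and subsampling errors, and proposed a variant that reuses old gradients. This leaves open whether anything is lost by giving up function values. Comparing rates cannot settle the question in general, because the optimal performance is unknown for most combinations of error levels and evaluation schedules.

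OFF methods with the rates of their function-evaluating counterparts were developed in~\cite{GJT,Yao,LW,Zhu}. In some settings an OFF method is known to be optimal, because it matches a lower bound that allows function values~\cite{KF,Drori,CDHS,ACD23}. Other lower bounds for inexact oracles are stated for restricted classes of methods~\cite{ACD20,SB,VG}. Methods whose coefficients are fixed in advance were studied in~\cite{AS}. The closest general result that we know is due to Drori and Taylor~\cite{DT}. For convex problems with exact gradients, they use semidefinite duality to convert one particular method, the greedy subspace search, into a fixed-step method with the same bound. In the other direction, function values are known to help in dimensions one and two~\cite{CBS,ZS,ZSS}.

We show that function values can be removed from an \emph{arbitrary} method, without knowing its rate or the optimal one. The hypothesis is a dimension-independent guarantee, on a class defined by curvature bounds, that tolerates slightly larger derivative errors. For gradient oracles, the resulting method has the form $x_k=-\sum_{s<k}h_{ks}g_s$, with coefficients drawn before the first oracle call. For absolute errors and for unbiased noise, such methods give the exact minimax value. For oracles that also return Hessians, we obtain an OFF method, in general nonlinear, with the same calls and the same guarantee. We then show that the restriction to curvature bounds is essential. With a Lipschitz Hessian and lazy gradients, function values give a polynomial saving in all dimensions at once. Table~\ref{tab:summary} collects these results.

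\begin{table}[h]
\centering\small
\caption{Main results. The first two rows hold with an unchanged number of derivative calls.}\label{tab:summary}
\begin{tabular}{lllll}
\toprule
Derivatives & Known bounds & Function values & Conclusion & Result\\
\midrule
gradients & curvature & $o(n)$ & matched by a linear OFF method & Th.~\ref{th:linear}\\
gradients, Hessians & curvature & $o(n/\log n)$ & matched by an OFF method & Th.~\ref{th:newton}\\
one gradient, Hessians & curvature, $L_h$ & $\widetilde{\mathcal O}(L_h^{7/15})$ & faster than every OFF method & Th.~\ref{th:sep}\\
\bottomrule
\end{tabular}
\end{table}

The first two proofs run many hard instances side by side. One function value is then shared among all the instances and says little about a typical one. The tools that we combine with this idea are known. They are the minimax principle~\cite{YaoA}, hiding by rotation~\cite{NY,WS,CDHS}, and the product and help-bit arguments for decision trees~\cite{NRS,Sha}. That span methods become predictable in high dimension was shown for random objectives in~\cite{BD}.

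\medskip\noindent\textbf{Organization.}
Section~\ref{sec:linear} treats gradient oracles, and Section~\ref{sec:newton} adds Hessians. Each ends with the finite-sum case. Section~\ref{sec:sep} proves the separation under a Lipschitz Hessian. Section~\ref{sec:con} concludes.

\section{OFF linear method}\label{sec:linear}

In this section the oracle returns approximate gradients only.

\subsection{Smooth unconstrained optimization}

The initial point is the origin. We fix $L_g,\Delta>0$, $\mu\in[-L_g,L_g]$ and $U_g\in(0,\infty]$, with $U_g=\infty$ if $\mu>0$. Let $\mu_+=\max\{\mu,0\}$.

\begin{assumption}\label{as:f}
The function $f:\R^n\to\R$ is twice continuously differentiable, $f(0)-\inf f\le\Delta$, and
\[
\mu I\preceq\nabla^2f(x)\preceq L_gI,\qquad \|\nabla f(x)\|\le U_g\qquad\text{for all }x.
\]
\end{assumption}

The quality of a point is measured by one of the losses
\[
\ell(f,x)=\|\nabla f(x)\|^2\qquad\text{or}\qquad \ell(f,x)=f(x)-\inf_{\|z\|\le D}f(z),\quad D\in(0,\infty].
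\]
The choice is fixed throughout. Assumption~\ref{as:f} implies
\begin{equation}\label{eq:basic}
\|\nabla f(x)\|\le\sqrt{2L_g\Delta}+L_g\|x\|,\qquad \ell(f,x)\ge-\Delta,\qquad \ell(f,0)\le\ell_0:=\max\{1,2L_g\}\Delta .
\end{equation}
Hence $\ell(f,\cdot)$ is Lipschitz on $\{\|x\|\le r\}$ with a constant $\Lambda(r)$ independent of $f$ and $n$.

We allow $K$ oracle calls. The answer $g_k$ to call $k$ is a measurable function of the query points $x_1,\dots,x_k$ and of independent random seeds $\omega_1,\dots,\omega_k$. The errors may thus depend on the whole history. Let $\E_k$ denote expectation over $\omega_k$ alone.

\begin{assumption}\label{as:g}
For all query points and earlier seeds, the error $e_k=g_k-\nabla f(x_k)$ satisfies
\begin{equation}\label{eq:acc}
\|e_k\|\le a_k+\delta_k^g\|g_k\|+\alpha_k\|\nabla f(x_k)\|,\qquad (\E_k\|e_k\|^2)^{1/2}\le\sigma_k,\qquad \|\E_ke_k\|\le b_k .
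\end{equation}
Here $\delta^g_k,\alpha_k\ge0$ and $a_k,\sigma_k,b_k\in[0,\infty]$ are prescribed, with $\delta^g_k+\alpha_k<1$ and $\min\{a_k,\sigma_k\}<\infty$.
\end{assumption}

An infinite tolerance switches its condition off. The relative, absolute and mean-square types of gradient condition used in~\cite{Zhu} are therefore included. An \emph{instance} is a function together with an oracle. Let $\M$ be the set of instances, of all dimensions, that satisfy Assumptions~\ref{as:f} and~\ref{as:g}. Let $\M_\eta$ be the set obtained by increasing every $a_k,\sigma_k,b_k$ by $\eta$.

A \emph{method} is, for each $n$, a measurable randomized procedure that makes $K$ oracle calls and at most $V(n)$ exact evaluations of $f$, in any order, and returns a point $x_{K+1}$. Its computations are unrestricted.

\begin{definition}\label{def:level}
A method \emph{attains the level} $\rho$ on a set of instances if there are constants $R,p_0>0$ with the following property. On every instance in the set, with probability at least $p_0$, all queried, evaluated and returned points have norm at most $R$, and $\ell(f,x_{K+1})\le\rho$.
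\end{definition}

The radius $R$ may be huge and $p_0$ may be tiny, but neither may depend on the dimension. We may assume that such a method never leaves the ball of radius $R$: replace the first point outside it, and all later points, by the origin.

The methods that we compare against are given in Algorithm~\ref{alg:lm}. They compute no function values, norms or inner products.

\begin{algorithm}[h]
\caption{OFF linear method (OFF-LM).}\label{alg:lm}
\begin{algorithmic}[1]
\Require A finitely supported distribution of real arrays $(h_{ks})_{1\le s<k\le K+1}$.
\State Draw one array $h$;
\For{$k=1,\dots,K$}
\State Call the oracle at $x_k=-\sum_{s<k}h_{ks}g_s$ and obtain $g_k$;
\EndFor
\State \Return $x_{K+1}=-\sum_{s\le K}h_{K+1,s}g_s$.
\end{algorithmic}
\end{algorithm}

Consider $N$ instances with objectives $f^{(1)},\dots,f^{(N)}$. Write a point of the product of their domains as $x=N^{-1/2}(y^{(1)},\dots,y^{(N)})$. Their \emph{direct sum} has the objective
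\[
\bar f(x)=\frac1N\sum_{j=1}^Nf^{(j)}(y^{(j)}).
\]
Its oracle calls the $j$th oracle at $y^{(j)}$, with seeds independent across $j$, and returns $N^{-1/2}(g^{(1)},\dots,g^{(N)})$.

\begin{lemma}\label{lem:sum}
The following statements hold.
\begin{itemize}
\item[(a)] A direct sum of instances in $\M$ belongs to $\M$, and $\ell(\bar f,x)\ge\frac1N\sum_j\ell(f^{(j)},y^{(j)})$.
\item[(b)] Suppose that an answer and a true gradient satisfy~\eqref{eq:acc}. If each is changed by a vector of norm at most $\eta/3$, then~\eqref{eq:acc} holds with $a_k,\sigma_k,b_k$ increased by $\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $\nabla\bar f(x)=N^{-1/2}(\nabla f^{(j)}(y^{(j)}))_j$, and $\nabla^2\bar f(x)$ is block diagonal with blocks $\nabla^2f^{(j)}(y^{(j)})$. The initial gap is the average of the gaps. The norms of $\nabla\bar f$, $g_k$, $e_k$ and $\E_ke_k$ are the root mean squares of the corresponding block norms. Both assumptions follow, with Minkowski's inequality used for the first condition in~\eqref{eq:acc}. For the first loss the stated inequality is an equality. For the second, note that $\|x\|\le D$ whenever all $\|y^{(j)}\|\le D$.

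(b) The error changes by at most $2\eta/3$, and the two relative terms together change by at most $\eta/3$.
\end{proof}

We use the minimax principle in the following form.

\begin{lemma}\label{lem:minimax}
Let $\mathcal D$ be a compact metric space, and let $r(\cdot,I):\mathcal D\to\R$ be continuous for each $I$ in some set. Suppose that for every probability measure $\nu$ on $\mathcal D$ there is an $I$ with $\int r(\cdot,I)\,d\nu>c$. Then there are $I^1,\dots,I^p$ and a probability vector $\pi$ such that $\sum_l\pi_l\,r(d,I^l)>c$ for all $d\in\mathcal D$.
\end{lemma}
\begin{proof}
The sets $\{\nu:\int r(\cdot,I)\,d\nu>c\}$ form an open cover of the weakly compact set of probability measures. Take a finite subcover, indexed by $I^1,\dots,I^p$. The vectors $(\int r(\cdot,I^l)\,d\nu)_{l\le p}$ form a compact convex set disjoint from $(-\infty,c]^p$. A strictly separating functional has nonnegative coefficients, and normalizing it gives $\pi$.
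\end{proof}

The next lemma says that $o(n)$ exact measurements cannot locate a random subspace of fixed dimension.

\begin{lemma}\label{lem:rot}
Let $U$ be uniformly distributed among the $n\times n_1$ matrices with orthonormal columns. Suppose that an adaptive procedure accesses $U$ only through at most $M<n$ products of the forms $U^\top x$ and $Uw$. Then there is a random variable $\theta\ge0$ with $\E\theta^2\le Mn_1/(n-M)$ such that the following holds when $\theta\le1/2$. Every product $U^\top x$ lies within distance $2\theta\|x\|$ of the span of the vectors $w$ used before it.
\end{lemma}
\begin{proof}
Let $U$ consist of the first $n_1$ columns of a Haar orthogonal matrix $O$, and reveal $O^\top x$ in place of $U^\top x$. At any stage, let $S$ be the span of all earlier vectors $x$ and $Uw$. By invariance of Haar measure and induction, the history determines $O^\top$ on $S$, and given the history, $O^\top$ is a uniformly random isometry from $S^\perp$ onto $(O^\top S)^\perp$.

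For each new $x\notin S$, record its normalized component in $S^\perp$. The recorded vectors $q_1,q_2,\dots$ are orthonormal. Each $O^\top q_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n-M$. Thus $\theta^2:=\sum_t\|U^\top q_t\|^2$ has mean at most $Mn_1/(n-M)$.

Every $x$ used by the procedure can be written as $q+Uw$, with $q$ in the span of the $q_t$ and $w$ in the span of the earlier vectors $w$. The Cauchy--Schwarz inequality gives $\|U^\top q\|\le\theta\|q\|$. Hence, for $\theta\le1/2$,
\[
\|x\|\ge\|(I-UU^\top)x\|=\|(I-UU^\top)q\|\ge\|q\|/2 .
\]
It follows that $\|U^\top x-w\|=\|U^\top q\|\le2\theta\|x\|$.
\end{proof}

\begin{theorem}\label{th:linear}
Suppose that a method with $V(n)=o(n)$ attains the level $\rho$ on $\M_\eta$ for some $\eta>0$. Then, for every $\xi>0$, there is a distribution of arrays for which Algorithm~\ref{alg:lm} satisfies
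\[
\E\,\ell(f,x_{K+1})\le\rho+\xi
\]
on every instance in $\M$. The same distribution serves all dimensions.
\end{theorem}
\begin{proof}
Let $\A$ be the given method, with constants $R$ and $p_0$, and put $\tau=\eta/6$. For an array $h$ with entries in $[-R/\tau,R/\tau]$, consider the recursion
\begin{equation}\label{eq:rec}
y_k=\sum_{s<k}h_{ks}z_s,\qquad z_k=g_k-\mu_+y_k,
\end{equation}
where $g_k$ is the answer at $y_k$. Each $y_k$ is a linear combination of $g_1,\dots,g_{k-1}$ with coefficients determined by $h$. So~\eqref{eq:rec} is a run of Algorithm~\ref{alg:lm}, with a different array. By~\eqref{eq:acc},
\[
(\E_k\|g_k\|^2)^{1/2}\le\frac{2\|\nabla f(y_k)\|+\min\{a_k,\sigma_k\}}{1-\delta_k^g}.
\]
Together with~\eqref{eq:basic} and induction, this gives a constant $C>0$ such that $\E\|y_k\|^2\le C^2$ and $\E\|z_k\|^2\le C^2$ for all such arrays and all instances in $\M$. In particular, $r(h,I):=\E\,\ell(f,y_{K+1})$ is finite. Set
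\[
\epsilon=\min\Big\{1,\frac{\eta}{6L_g},\frac{\xi}{2\Lambda(R+1)}\Big\},\qquad\gamma=\frac{\epsilon}{4KC},
\]
and let $\mathcal H$ be the finite set of arrays with entries in $\gamma\mathbb Z\cap[-R/\tau,R/\tau]$. Assume that no distribution on $\mathcal H$ has the claimed property. We construct an instance on which $\A$ fails.

\emph{Step 1: one instance that defeats every array.}
Lemma~\ref{lem:minimax} gives $I^1,\dots,I^p\in\M$ and $\pi$ with $\sum_l\pi_lr(h,I^l)>\rho+\xi$ for all $h\in\mathcal H$. Form a direct sum of $N$ instances in which the proportion of copies of $I^l$ tends to $\pi_l$ as $N\to\infty$. For fixed $h$, the recursion~\eqref{eq:rec} on the sum splits into independent runs on the blocks. We apply Lemma~\ref{lem:sum}(a) and the law of large numbers to each of the finitely many arrays. For large $N$, with probability at least $1-p_0/3$ over the seeds,
\begin{equation}\label{eq:good}
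\ell(\bar f,y_{K+1})\ge\rho+\xi\quad\text{and}\quad\max_k\|z_k\|\le2C\qquad\text{for all }h\in\mathcal H .
\end{equation}
Fix such a direct sum, and let $n_0$ be its dimension.

\emph{Step 2: embedding.}
Let $n_1=n_0+K$, and let $U=[U_0,u_1,\dots,u_K]\in\R^{n\times n_1}$ have orthonormal columns. With $P=I-U_0U_0^\top$, define
\[
F(x)=\bar f(U_0^\top x)+\frac{\mu_+}2\|Px\|^2 .
\]
This function satisfies Assumption~\ref{as:f}, and $\ell(F,x)\ge\ell(\bar f,U_0^\top x)$.

Our oracle marks its $k$th answer with the small vector $\tau u_k$, and uses the marks to read coefficients from later queries. Given $x_k$, it rounds $\langle u_s,x_k\rangle/\tau$ toward zero to a number $h_{ks}\in\gamma\mathbb Z$ for each $s<k$. It forms $y_k$ by~\eqref{eq:rec} and tests whether
\begin{equation}\label{eq:test}
\|U_0^\top x_k-y_k\|\le\epsilon .
\end{equation}
If this test or an earlier one has failed, it returns $\nabla F(x_k)$. Otherwise it calls the oracle of the direct sum at $y_k$, forms $z_k$, and returns
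\[
\tilde g_k=\mu_+x_k+Uw_k,\qquad w_k=(z_k,\tau\mathbf e_k)\in\R^{n_1},
\]
where $\mathbf e_k$ is the $k$th coordinate vector of $\R^K$.

We check that this instance belongs to $\M_\eta$. The test does not involve $\omega_k$. Consider the vectors $U_0g_k+\mu_+Px_k$ and $U_0\nabla\bar f(y_k)+\mu_+Px_k$ as an answer and a true gradient. They satisfy~\eqref{eq:acc}, because the common orthogonal term leaves the error unchanged and can only increase the two norms. They differ from $\tilde g_k$ and $\nabla F(x_k)$ by
\[
\mu_+U_0(U_0^\top x_k-y_k)+\tau u_k\qquad\text{and}\qquad U_0\big(\nabla\bar f(U_0^\top x_k)-\nabla\bar f(y_k)\big),
\]
respectively. Under~\eqref{eq:test}, both differences have norm at most $L_g\epsilon+\tau\le\eta/3$. Lemma~\ref{lem:sum}(b) applies.

\emph{Step 3: the method follows an array.}
Draw $U$ uniformly at random, and consider the run of $\A$ in which the oracle skips its tests. Define the last row of $h$, and the point $y_{K+1}$, from the output $x_{K+1}$ by the same rounding rule. Since all points have norm at most $R$, we have $h\in\mathcal H$.

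The value $F(x)$ is determined by $x$ and $U^\top x$. The run therefore accesses $U$ through at most $V(n)+2K+1=o(n)$ products. By Lemma~\ref{lem:rot} and Markov's inequality, for large $n$ we have
\begin{equation}\label{eq:theta}
\theta\le\tfrac12\qquad\text{and}\qquad 2\theta R\,(1+2KC/\tau)\le\epsilon/2
\end{equation}
with probability at least $1-p_0/3$.

Suppose that~\eqref{eq:good} and~\eqref{eq:theta} hold. For each $k\le K+1$ there are numbers $c_s$ with $\|U^\top x_k-\sum_{s<k}c_sw_s\|\le2\theta R$. The last $K$ coordinates give $|c_s-h_{ks}|\le\gamma+2\theta R/\tau$. The first $n_0$ coordinates then give
\[
\|U_0^\top x_k-y_k\|\le2\theta R+2KC\,(\gamma+2\theta R/\tau)\le\epsilon .
\]
So every test would have passed, and the run coincides with the true one. Moreover,
\[
\ell(F,x_{K+1})\ge\ell(\bar f,y_{K+1})-\Lambda(R+1)\epsilon\ge\rho+\xi/2 .
\]
The success probability of $\A$, averaged over $U$, is thus at most $2p_0/3$. Some fixed $U$ contradicts Definition~\ref{def:level}.
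\end{proof}

For two standard error models, the enlargement by $\eta$ can be removed.

\begin{corollary}\label{cor:exact}
Suppose that one of the following holds for all $k$:
\begin{itemize}
\item[(i)] $0<a_k<\infty$ and $\sigma_k=b_k=\infty$ (adversarial errors with a positive absolute part);
\item[(ii)] $0<\sigma_k<\infty$, $b_k=0$ and $a_k=\infty$ (unbiased noise of bounded variance).
\end{itemize}
Then the infimum of the levels attained on $\M$ by methods with $V(n)=o(n)$ equals
\[
\inf_{\text{\rm OFF-LM}}\ \sup_{\M}\ \E\,\ell(f,x_{K+1}).
\]
\end{corollary}
\begin{proof}
Suppose that an OFF-LM has worst-case mean loss $\rho$. Markov's inequality for $\ell+\Delta\ge0$ gives $\Prob(\ell\le\rho+\xi)\ge\xi/(\rho+\xi+\Delta)$. Its iterates have uniformly bounded second moments. So it attains the level $\rho+\xi$ for every $\xi>0$.

Conversely, let $\A$ attain $\rho$ on $\M$, and fix $c\in(0,1)$. Define $\M^c$ by multiplying $\Delta$ by $c^2$ and multiplying $U_g,D,a_k,\sigma_k,b_k$ by $c$. This shrinks the function class and does not increase the loss. We claim that $\A$ attains $\rho$ on $\M^c_\eta$ for small $\eta$. In case (i), this holds because $\M^c_\eta\subseteq\M$.

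In case (ii), take an instance in $\M^c_\eta$ and put $q=p_0/(2K)$. Modify each answer by subtracting $\E_ke_k/q$ with independent probability $q$. The new oracle is unbiased, and its root-mean-square error is at most $c\sigma_k+\eta+\eta/\sqrt q\le\sigma_k$ for small $\eta$. The runs with the two oracles agree with probability at least $1-p_0/2$. The claim follows, with success probability $p_0/2$.

Theorem~\ref{th:linear} now gives an OFF-LM with mean loss at most $\rho+\xi$ on $\M^c$. The scaling $f\mapsto c^2f(\cdot/c)$, $g_k\mapsto cg_k$ maps $\M$ onto $\M^c$. It multiplies the iterates of Algorithm~\ref{alg:lm} by $c$ and the loss by $c^2$. The same OFF-LM therefore has mean loss at most $(\rho+\xi)/c^2$ on $\M$. Let $c\to1$ and $\xi\to0$.
\end{proof}

\begin{remark}
We comment on the scope of Theorem~\ref{th:linear}.
\begin{itemize}
\item[(a)] The given method may use line searches, subspace minimization, quasi-Newton updates, clipping or coordinatewise scaling. In the settings of Corollary~\ref{cor:exact}, none of these improves the dimension-independent worst case, even by a constant factor.
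\item[(b)] A lower bound proved on $\M$ for Algorithm~\ref{alg:lm} alone bounds the level attained on $\M_\eta$ by every randomized method with $o(n)$ function values. The hard instances need no chain structure.
\item[(c)] The condition $V(n)=o(n)$ cannot be relaxed to $\mathcal O(n)$. If $K=1$ and the absolute tolerances are at least $\sqrt{2L_g\Delta}$, the oracle may answer $g_1=0$ at the origin, and Algorithm~\ref{alg:lm} does not move. With $n+1$ function values one can take an arbitrarily accurate gradient step.
\end{itemize}
\end{remark}

\subsection{Finite-sum optimization}\label{sec:fs1}

For Problem~\eqref{eq:FS} we fix $m$ and $\bar\sigma<\infty$.

\begin{assumption}\label{as:fs}
The average $f$ satisfies Assumption~\ref{as:f}. Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i(x)\|\le L_g$, and $\frac1m\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\bar\sigma^2$ for all $x$.
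\end{assumption}

Call $k$ now specifies a point and an index set $\mathcal S_k$ of prescribed size. The answer satisfies~\eqref{eq:acc} with the average of $\{f_i:i\in\mathcal S_k\}$ in place of $f$. The sets may be chosen adaptively, and a function evaluation may return all the values $f_1(x),\dots,f_m(x)$.

\begin{corollary}\label{cor:fs1}
Theorem~\ref{th:linear} holds under Assumption~\ref{as:fs}, with the sets $\mathcal S_1,\dots,\mathcal S_K$ drawn in advance together with the array $h$.
\end{corollary}
\begin{proof}
Append the sequence of index sets to each array, so that $\mathcal H$ is still finite. The constant $C$ exists because $\|\nabla f_i\|\le\|\nabla f\|+\sqrt m\,\bar\sigma$. Form direct sums separately for each $i$. The variance in Assumption~\ref{as:fs} is then the average of the block variances. In Step~2 put $F_i(x)=\bar f_i(U_0^\top x)+\frac{\mu_+}2\|Px\|^2$, which leaves the variance unchanged, and pass the set chosen by $\A$ to the oracle of the direct sum. Each $F_i(x)$ is determined by $x$ and $U^\top x$, so Step~3 applies as written.
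\end{proof}

\section{OFF Newton-type methods}\label{sec:newton}

A Hessian matrix can reveal the hidden subspace used in Section~\ref{sec:linear}. In this section the blocks stay visible, and we hide which instance occupies each block.

\subsection{Smooth unconstrained optimization}

Fix sets $\mathcal K_g,\mathcal K_h\subseteq\{1,\dots,K\}$. Call $k$ returns a gradient satisfying Assumption~\ref{as:g} if $k\in\mathcal K_g$, and a matrix $Q_k$ if $k\in\mathcal K_h$. Any fixed schedule of lazy gradients or lazy Hessians can be expressed in this way.

\begin{assumption}\label{as:h}
For $k\in\mathcal K_h$, the matrix $Q_k$ is symmetric and $\|Q_k-\nabla^2f(x_k)\|\le\delta_k^h$.
\end{assumption}

From now on $\M$ includes Assumption~\ref{as:h}, and $\M_\eta$ also increases each $\delta^h_k$ by $\eta$. The oracle of a direct sum returns the block diagonal matrix of the blocks' answers, so Lemma~\ref{lem:sum} remains valid.

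The first lemma is a direct product statement in the style of~\cite{NRS,Sha}. There are $N$ blocks with independent, identically distributed hidden states. In each of $K$ rounds, a controller chooses one action per block and receives one observation per block. It then chooses a final action per block. Actions and observations lie in countable sets. The observations of block $j$ and its loss $X_j$ are fixed functions of its own state and its own actions so far, the same functions for every $j$. Each action may depend on the past observations of all blocks.

\begin{lemma}\label{lem:product}
Suppose that the losses lie in an interval of length $\Gamma$, and that every controller for $N=1$ has mean loss at least $c$. Then every randomized controller for $N$ blocks satisfies
\[
\Prob\Big(\frac1N\sum_jX_j\le c-t\Big)\le\exp(-2Nt^2/\Gamma^2),\qquad t>0 .
\]
\end{lemma}
\begin{proof}
Fix the randomness of the controller, and put $\lambda=4t/\Gamma^2$. For a one-block history $H$, condition the state on being consistent with $H$, and let $W(H)$ be the supremum of $\E e^{-\lambda X}$ over all continuations. Whatever the next action is, the conditional mean of the next value of $W$ is at most $W(H)$.

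The set of states consistent with a joint history is the product of the sets consistent with the block histories $H_j$. Given the joint history, the states are therefore independent, each with its one-block conditional law. It follows that $\prod_jW(H_j)$ is a supermartingale. Hence
\[
\E\exp\Big(-\lambda\sum_jX_j\Big)\le W(\emptyset)^N\le\exp\big(N(-\lambda c+\lambda^2\Gamma^2/8)\big),
\]
where the last step is Hoeffding's lemma. Markov's inequality completes the proof.
\end{proof}

One exact real number can encode any amount of discrete information. The second lemma shows that a small Gaussian perturbation prevents this for linear measurements.

\begin{lemma}\label{lem:guess}
Let $w=\bar w+\tau\zeta\in\R^d$, where $\|\bar w\|\le B$ and $\zeta$ is standard Gaussian, independent of $\bar w$ and of all other random inputs of an experiment. Suppose that the experiment uses $\zeta$ only through at most $V\le d$ adaptively chosen linear forms of $w$. Then there is a randomized rule that answers these forms without access to $w$ and has the following property. Every event determined by the answers and the other inputs has true probability at most $(1+B/\tau)^V$ times its probability under the rule.
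\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the forms as they arrive, using an arbitrary new direction whenever a form depends on the earlier ones. Pad to exactly $V$ directions. This gives orthonormal vectors $c_1,\dots,c_V$, and the $t$th answer is a known linear combination of the numbers $o_s=\langle c_s,w\rangle$, $s\le t$.

Given the other inputs and $o_1,\dots,o_{t-1}$, the variable $o_t$ is Gaussian with variance $\tau^2$ and mean in $[-B,B]$. The pointwise supremum of all such densities has integral $1+2B/(\sqrt{2\pi}\tau)\le1+B/\tau$. Let $q$ be this supremum normalized to a density, and let the rule draw the $o_t$ independently from $q$. The true joint density of the $o_t$ is at most $(1+B/\tau)^V\prod_tq(o_t)$.
\end{proof}

\begin{theorem}\label{th:newton}
Suppose that a method with $V(n)=o(n/\log n)$ attains the level $\rho$ on $\M_\eta$ for some $\eta>0$. Then, for every $\xi>0$, every dimension $n_0$ and every $L_h<\infty$, there is a randomized OFF method with the same $K$ calls such that
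\[
\E\,\ell(f,x_{K+1})\le\rho+\xi
\]
on all instances in $\M$ of dimension $n_0$ whose Hessian is $L_h$-Lipschitz.
\end{theorem}

The values of $n_0$ and $L_h$ only determine the mesh of a grid used by the OFF method. They affect neither the number of calls nor the guarantee.

\begin{proof}
Let $\A$ be the given method, with constants $R$ and $p_0$. Choose $R'$, and then $\gamma>0$, so that
\[
\frac{(K+1)R^2(\ell_0+\Delta)}{R'^2}\le\frac\xi8,\qquad
\gamma\sqrt{n_0}\le\min\Big\{1,\frac{\xi}{8\Lambda(R'+1)}\Big\},\qquad
\gamma n_0(1+L_g+L_h)\le\frac\eta6 .
\]
Rounding will mean entrywise rounding toward zero to $\gamma\mathbb Z$. Let $\mathcal X$ be the finite set of points in $\gamma\mathbb Z^{n_0}$ of norm at most $R'$.

\emph{Step 1: a hard distribution.}
A \emph{rule} assigns a point of $\mathcal X$ to each sequence of at most $K$ rounded answers. It defines a deterministic OFF method. The rules form a countable product of finite sets, which is a compact metric space. On a fixed instance the mean loss is continuous in the rule, by dominated convergence, since each run reads finitely many entries of the rule.

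Assume that the theorem fails. Lemma~\ref{lem:minimax} gives instances $I^1,\dots,I^p$ of the stated kind and a vector $\pi$ such that
\begin{equation}\label{eq:prior}
\text{every rule has mean loss greater than $\rho+\xi$ when the instance is drawn from $\pi$.}
\end{equation}
Let $f^1,\dots,f^p$ be their objectives, normalized by $f^l(0)=0$. Put $f^0(y)=\frac{\mu_+}2\|y\|^2$, which also satisfies Assumption~\ref{as:f}.

\emph{Step 2: a perturbed direct sum.}
Draw $l_1,\dots,l_N$ independently from $\pi$, and let $\bar f$ be the objective of the direct sum of $I^{l_1},\dots,I^{l_N}$. With independent standard Gaussians $\zeta_{jl}$, define
\[
w_{jl}=\Big(1-\frac1N\Big)\mathbf 1\{l_j=l\}+\frac1{2pN}+\frac{\zeta_{jl}}{N^2},\qquad
F(x)=\frac1N\sum_{j=1}^N\Big[f^0+\sum_{l=1}^pw_{jl}(f^l-f^0)\Big](y^{(j)}).
\]
The oracle for $F$ rounds each block $y^{(j)}$ of the query, calls the oracle of $I^{l_j}$ there, rounds the answers, and assembles them as in the direct sum. It does not use $\zeta$. We take it to be exact from the first query of norm greater than $R$ onward; $\A$ makes no such query.

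Let $E$ be the event that $|\zeta_{jl}|\le N/(2p)$ for all $j,l$. Its probability tends to one as $N\to\infty$. On $E$ we have
\[
F=(1-1/N)\bar f+\tilde f/N,
\]
where $\tilde f$ is a direct sum of convex combinations of $f^0,\dots,f^p$. Assumption~\ref{as:f} is preserved by convex combinations, so $\tilde f$ and $F$ satisfy it. By~\eqref{eq:basic}, on any ball of fixed radius, $F-\bar f$ and its first two derivatives are uniformly $\mathcal O(1/N)$.

Rounding moves each block of the query by at most $\gamma\sqrt{n_0}$. It changes the gradient answer by at most $\gamma\sqrt{n_0}$ and the Hessian answer by at most $\gamma n_0$. Relative to the direct sum at the rounded point, the true gradient thus changes by at most $L_g\gamma\sqrt{n_0}+\mathcal O(1/N)$, and the Hessian error grows by at most $\gamma n_0+L_h\gamma\sqrt{n_0}+\mathcal O(1/N)$. By Lemma~\ref{lem:sum}(b), the instance belongs to $\M_\eta$ on $E$ for large $N$.

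On $E$, for large $N$, we also have
\begin{equation}\label{eq:losscmp}
\frac1N\sum_j\ell(f^{l_j},y^{(j)})\le\ell(F,x)+\frac\xi4\qquad\text{whenever }\|x\|\le R .
\end{equation}
For the first loss, this follows from the bound on $\nabla F-\nabla\bar f$. For the second, fix points $z^l$ of norm at most $D$ with $\ell(f^l,z^l)\le\xi/8$, and put $z=N^{-1/2}(z^{l_j})_j$. Then $\|z\|\le\max_l\|z^l\|\le D$, and
$\ell(F,x)\ge F(x)-F(z)=\bar f(x)-\bar f(z)+\mathcal O(1/N)$, which gives~\eqref{eq:losscmp}.

\emph{Step 3: success forces a small average loss.}
Run $\A$ on $F$. If all $K+1$ rounded points of block $j$ (the queries and the output) lie in $\mathcal X$, let $X_j$ be the loss of $f^{l_j}$ at the rounded output. Otherwise let $X_j=\ell(f^{l_j},0)$. The $X_j$ lie in an interval whose length $\Gamma$ does not depend on $N$.

Every point used by $\A$ satisfies $\frac1N\sum_j\|y^{(j)}\|^2\le R^2$. So the second case occurs for a fraction at most $(K+1)R^2/R'^2$ of the blocks. In that case $X_j$ exceeds the loss at the unrounded output by at most $\ell_0+\Delta$. In the first case the excess is at most $\xi/8$. By the choice of $R'$ and~\eqref{eq:losscmp}, on $E$ we get $\frac1N\sum_jX_j\le\ell(F,x_{K+1})+\xi/2$. Hence, for large $N$,
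\begin{equation}\label{eq:lower}
\Prob\Big(\frac1N\sum_jX_j\le\rho+\frac\xi2\Big)\ge p_0\,\Prob(E)\ge\frac{p_0}2 .
\end{equation}

\emph{Step 4: a small average loss is unlikely.}
Each value $F(x)$ is a known affine function of $w\in\R^{Np}$. Apply Lemma~\ref{lem:guess} with $B=\sqrt N$, $\tau=N^{-2}$ and $V=V(Nn_0)$. With its function values supplied by the rule of that lemma, $\A$ is a controller in the sense of Lemma~\ref{lem:product}. The state of block $j$ consists of $l_j$ and its seeds, the actions are the rounded points, and the observations are the rounded answers.

A deterministic one-block controller has the same loss as the rule that imitates it until it first leaves $\mathcal X$ and uses the origin from then on. By~\eqref{eq:prior}, we may take $c=\rho+\xi$. The probability in~\eqref{eq:lower} is therefore at most
\[
(1+N^{5/2})^{V(Nn_0)}\exp\big(-N\xi^2/(2\Gamma^2)\big).
\]
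This tends to zero because $V(Nn_0)\log N=o(N)$, which contradicts~\eqref{eq:lower}.
\end{proof}

\subsection{Finite-sum optimization}

We use the model of Section~\ref{sec:fs1}, with a separate index set of prescribed size for each Hessian answer. Assumption~\ref{as:h} then refers to the average over that set.

\begin{corollary}\label{cor:fs2}
Theorem~\ref{th:newton} holds under Assumption~\ref{as:fs}, with $L_h$ bounding the Hessian Lipschitz constants of the components.
\end{corollary}
\begin{proof}
Include the index sets in the entries of a rule and in the actions of a block. Each entry still has finitely many values. Normalize all components to vanish at the origin, and define each $F_i$ by the formula for $F$, with the same weights and with $f_i^0=f^0$. Assumption~\ref{as:fs} is preserved by direct sums and convex combinations. The $\mathcal O(1/N)$ estimates hold for each component, because $\|\nabla f_i\|\le\|\nabla f\|+\sqrt m\,\bar\sigma$. One evaluation now gives $m$ affine functions of $w$, which replaces $V$ by $mV$ in Step~4. The rest of the proof is unchanged.
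\end{proof}

\section{A lazy-gradient method that benefits from function values}\label{sec:sep}

A direct sum of $N$ blocks can multiply the Hessian Lipschitz constant by $\sqrt N$. For this reason Theorem~\ref{th:newton} asks for a guarantee that does not depend on that constant. We now show that the theorem is false without this requirement. The example takes the gradient reuse of~\cite{Zhu} to its extreme: only the first call returns a gradient, and all later calls return Hessians. Every answer has error at most $\eta\le1$.

\begin{assumption}\label{as:sep}
The function $f$ is convex, $\|\nabla f\|\le1$, $f(0)-\inf f\le1$, and $\nabla^2f$ is $L_h$-Lipschitz with $L_h\ge144$.
\end{assumption}

The loss is $f(x)-\min_{\|z\|\le1}f(z)$. Write $\lambda(x)=\|\nabla^2f(x)\|$. Along a top eigenvector at $x$, the second derivative at distance $|t|$ is at least $(\lambda(x)-L_h|t|)_+$. The integral of this bound is $\lambda(x)^2/L_h$, and it cannot exceed $2$. Thus
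\begin{equation}\label{eq:lam}
\lambda(x)\le\sqrt{2L_h},
\end{equation}
and Assumption~\ref{as:f} holds with $\mu=0$ and $L_g=\sqrt{2L_h}$.

As in~\cite{ACD20}, we estimate a gradient difference by integrating Hessians along a segment. Function values let us concentrate the samples where the curvature is.

\begin{lemma}\label{lem:segment}
Let $z,u\in\R^n$. With one Hessian call and $\mathcal O(\log(2+L_h\|u\|))$ function values, one can generate a vector $Z=Z'+Z''$ such that $Z'$ does not depend on the oracle errors and
\[
\E Z'=\nabla f(z+u)-\nabla f(z),\qquad
\E\|Z'\|^2\le5\|u\|\Big(1+\int_0^1\lambda(z+tu)\,dt\Big),\qquad \|Z''\|\le5\eta\|u\| .
\]
\end{lemma}
\begin{proof}
Assume $u\ne0$. Put $\phi(t)=f(z+tu)$, $M=\lceil L_h\|u\|\rceil$ and $S_i=M\big(\phi(\frac{i+1}M)-\phi(\frac iM)\big)$. For $0\le i<M$, give the cell $C_i=[\frac iM,\frac{i+1}M]$ the weight
\[
w_i=S_{i+1}-S_{i-1}+\|u\|/M .
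\]
Convexity gives $w_i\ge\int_{C_i}\phi''+\|u\|/M$. Since $|S_i|\le\|u\|$, the total weight $W$ is at most $5\|u\|$. Partial sums of the weights telescope. So bisection draws a cell with probability $w_i/W$ using $\mathcal O(\log(2M))$ values.

Draw $t$ uniformly in that cell. Its density is $q(t)=Mw_i/W\ge1/5$. Let $Z=Qu/q(t)$, where $Q$ is the answer at $z+tu$, and let $Z'$ be the same expression with the true Hessian. The first and third claims follow. For $H\succeq0$ we have $\|Hu\|^2\le\|H\|\,u^\top Hu$, and therefore
\[
\E\|Z'\|^2\le\sum_i\frac W{Mw_i}\max_{t\in C_i}\lambda(z+tu)\int_{C_i}\phi''\le\frac WM\sum_i\max_{t\in C_i}\lambda(z+tu).
\]
On each cell, $\lambda$ varies by at most $L_h\|u\|/M\le1$. This gives the second claim.
\end{proof}

The bound is of order $\sqrt{L_h}$ if the whole segment lies in a region of large curvature. Algorithm~\ref{alg:est} first moves the segment out of such regions by a random walk along top eigenvectors.

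\begin{algorithm}[h]
\caption{Lazy-gradient estimator with function values.}\label{alg:est}
\begin{algorithmic}[1]
\Require $x$ with $\|x\|\le1$, the answer $g_1$ at the origin, $J=\lceil L_h^{7/15}\rceil$, $\beta=L_h^{-4/15}$, and $y_0=0$.
\For{$j=0,\dots,J-1$}
\State Draw $t_j$ uniformly from $[0,1]$ and call the Hessian oracle at $t_jx+y_j$;
\State Let $v_j$ be a unit eigenvector for the largest eigenvalue of the answer;
\State Set $y_{j+1}=y_j\pm\beta v_j$ with a fresh uniform sign;
\EndFor
\State Draw $y$ uniformly from $y_0,\dots,y_{J-1}$;
\State On each segment of the path $0\to y\to x+y\to x$, average $J$ independent samples from Lemma~\ref{lem:segment};
\State \Return $\hat g$, the sum of $g_1$ and the three averages.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
The shift $y$ in Algorithm~\ref{alg:est} satisfies
\[
\E\|y\|^2\le2L_h^{-1/15}\qquad\text{and}\qquad\E\int_0^1\lambda(tx+y)\,dt\le3L_h^{7/15}+2\eta .
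\]
\end{lemma}
\begin{proof}
The sequence $y_j$ is a martingale, so $\E\|y_j\|^2=j\beta^2\le2L_h^{-1/15}$ for $j\le J$. Put $\kappa_j=v_j^\top\nabla^2f(t_jx+y_j)v_j$. Then $\lambda(t_jx+y_j)\le\kappa_j+2\eta$. Since $t_j$ is uniform and independent of $y_j$, it suffices to show that $\frac1J\sum_j\E\kappa_j^2\le9L_h^{14/15}$.

We use the $3$-Lipschitz potential $\Phi(y)=\int_{-1}^2f(tx+y)\,dt$. Fix $j$, and put $\phi(t)=f(tx+y_j)$ and
\[
G(t)=f(tx+y_j+\beta v_j)+f(tx+y_j-\beta v_j)-2\phi(t)\ge0 .
\]
The mean of $\Phi(y_{j+1})-\Phi(y_j)$ over the sign is $\frac12\int_{-1}^2G$. By~\eqref{eq:lam} and $L_h\ge144$, we have $\kappa_j/L_h\le\beta/2$. Hence
\begin{equation}\label{eq:Gpoint}
G(t_j)\ge\int_{-\beta}^\beta(\beta-|a|)(\kappa_j-L_h|a|)_+\,da\ge\frac{\beta\kappa_j^2}{2L_h}.
\end{equation}

Next we show that this gain persists near $t_j$. Let $B_a(t)=\phi(t+a)+\phi(t-a)-2\phi(t)$. The function $G+2\phi$ is convex, so $G(t_j+a)+G(t_j-a)\ge2G(t_j)-2B_a(t_j)$. For $s\in(0,1]$ it follows that
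\[
\frac12\int_{-1}^2G\ge sG(t_j)-\int_0^sB_a(t_j)\,da .
\]
Also $\int_0^1B_a(t)\,dt\le a^2\int_\R\phi''\le2a^2$, because $|\phi'|\le1$. Combining these bounds with~\eqref{eq:Gpoint} and summing over $j$, we obtain
\[
3\beta\sqrt J\ge\E\Phi(y_J)-\Phi(0)\ge\sum_{j=0}^{J-1}\Big(\frac{s\beta}{2L_h}\E\kappa_j^2-\frac23s^3\Big).
\]
With $s=L_h^{-1/6}$, this gives
\[
\frac1J\sum_j\E\kappa_j^2\le L_h\Big(\frac6{s\sqrt J}+\frac{4s^2}{3\beta}\Big)\le9L_h^{14/15}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:sep}
Consider functions satisfying Assumption~\ref{as:sep}, and let only the first call return a gradient. The following statements hold.
\begin{itemize}
\item[(a)] Every randomized OFF method with $K\le\sqrt{L_h}/12$ calls has mean loss at least $1/32$ on some instance, even with exact answers and $n=1$.
\item[(b)] There is an absolute constant $c>0$ such that, for $\varepsilon\in(0,1)$ and $\eta\le c\varepsilon$, some method has mean loss at most $\varepsilon$ in every dimension. It uses $\mathcal O(\varepsilon^{-2}L_h^{7/15})$ calls and $\mathcal O(\varepsilon^{-2}L_h^{7/15}\log L_h)$ function values. All its points lie in a ball whose radius does not depend on $n$.
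\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $w=\sqrt{2/L_h}\le1/8$. Draw $z$ uniformly from $[-1,1]$, and define $f_z$ by $f_z''(x)=L_h(w-|x-z|)_+$ and $f_z(z)=f_z'(z)=0$. This function satisfies Assumption~\ref{as:sep}. For $|x-z|\ge w$ we have $f_z'(x)=\pm1$ and $f_z''(x)=0$. The loss at $x$ is nonnegative and at least $|x-z|-w$.

Fix the randomness of the method. Consider the two runs in which the gradient answer is $+1$ or $-1$ and all Hessian answers are zero. Together they have at most $2K$ query points and two outputs. With probability at least $1-2Kw-\frac12\ge\frac14$, the point $z$ is at distance at least $w$ from all these queries and at least $\frac14$ from both outputs. In that case the true run is one of the two, and its loss is at least $\frac18$. Averaging gives the claim.

(b) Split the output of Algorithm~\ref{alg:est} as $\hat g=\hat g'+\hat g''$, where $\hat g'$ is built from $\nabla f(0)$ and the parts $Z'$. Given $y$, these parts are independent and $\hat g'$ has mean $\nabla f(x)$. Lemmas~\ref{lem:segment} and~\ref{lem:walk} and the bound~\eqref{eq:lam} give
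\[
\E\|\hat g'\|^2\le1+\frac5J\big(1+3L_h^{7/15}+2\eta\big)+\frac{10}J\sqrt2\,L_h^{-1/30}\big(1+\sqrt{2L_h}\big)=\mathcal O(1).
\]
Also $\|\hat g''\|\le\eta(6+10\|y\|)$, so $\E\|\hat g''\|^2=\mathcal O(\eta^2)$.

Start at $x^1=0$, and let $x^{t+1}$ be the projection of $x^t-\hat g^t/\sqrt T$ onto the unit ball, where $\hat g^t$ is a fresh output of Algorithm~\ref{alg:est} at $x^t$. For $\|z\|\le1$, expanding $\|x^{t+1}-z\|^2$ and summing gives
\[
\sum_{t=1}^T\langle\hat g^t,x^t-z\rangle\le\frac{\sqrt T}2+\frac1{2\sqrt T}\sum_{t=1}^T\|\hat g^t\|^2 .
\]
By convexity, the average of $x^1,\dots,x^T$ has mean loss $\mathcal O(T^{-1/2}+\eta)$. Take $T=\mathcal O(\varepsilon^{-2})$. Each step uses $4J$ Hessians. Since $\|y\|\le J\beta$, it uses $\mathcal O(J\log L_h)$ values, and all points have norm $\mathcal O(1+J\beta)$.
\end{proof}

\begin{remark}
For large $L_h$, the method in (b) attains a level below $1/32$ with fewer than $\sqrt{L_h}/12$ calls, and no OFF method can match it. The gain comes from the Lipschitz Hessian. If that condition is replaced by its consequence~\eqref{eq:lam}, then Theorem~\ref{th:newton} and part (a) show that, for any $\eta>0$, no method with $o(n/\log n)$ function values attains such a level with so few calls. We do not claim that the exponent $7/15$ is optimal.
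\end{remark}

\section{Conclusions}\label{sec:con}

On classes defined by curvature bounds, function values do not improve dimension-independent guarantees unless their number is close to the dimension. With gradient oracles, no other form of adaptivity does either, and step sizes drawn in advance are minimax optimal. With a Lipschitz Hessian and lazy gradients, function values can save a polynomial factor.

The elimination theorems assume that the constants of the class are known. They prove that the OFF method exists, but they do not compute it efficiently. For exact or purely relative oracles, they apply to methods that tolerate some positive absolute error. Finding the optimal distribution of step sizes, and deciding which classes with Lipschitz Hessians admit elimination, remain open.

\begin{thebibliography}{99}\small
\bibitem{Zhu} H. Zhu. OFF Newton-type methods for unconstrained optimization with inexact derivatives. arXiv preprint, December 2025.
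\bibitem{GJT} S. Gratton, S. Jerad and Ph. L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $\mathcal O(\epsilon^{-3/2})$ complexity bound. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{Yao} Z. Yao, P. Xu, F. Roosta, S. J. Wright and M. W. Mahoney. Inexact Newton-CG algorithms with complexity guarantees. \emph{IMA J. Numer. Anal.}, 43, 2023.
\bibitem{LW} S. Li and S. J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841.
\bibitem{KF} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
\bibitem{Drori} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39, 2017.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
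\bibitem{ACD23} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem{ACD20} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. In \emph{COLT}, 2020.
\bibitem{SB} A. Shyam and B. Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.
\bibitem{VG} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
\bibitem{AS} Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In \emph{ICML}, 2016.
\bibitem{DT} Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.}, 184, 2020.
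\bibitem{CBS} S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.
\bibitem{ZS} H. Zhou and T. Suzuki. On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension. arXiv:2610.16295.
\bibitem{ZSS} H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
\bibitem{YaoA} A. C. Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{FOCS}, 1977.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{NRS} N. Nisan, S. Rudich and M. Saks. Products and help bits in decision trees. \emph{SIAM J. Comput.}, 28, 1999.
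\bibitem{Sha} R. Shaltiel. Towards proving strong direct product theorems. \emph{Comput. Complexity}, 12, 2003.
\bibitem{BD} F. Benning and L. D\"oring. Gradient span algorithms make predictable progress in high dimension. arXiv preprint, 2024.
\end{thebibliography}

\end{document}
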